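# Distribution-Free Predictive Inference under Trends and Seasonality at the Gaussian Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction sets are calibrated on past data, and a trend or a seasonal cycle can make all of that data unrepresentative of the present. We show how to remove such patterns when nothing is known about the noise. Suppose that the conformity scores are shifted by an unknown element of a given linear space. For every such space and every continuous noise law, a polynomial-time method attains training-conditional coverage error $\sqrt h$ up to logarithmic factors, where $h$ is the largest leverage. This is the rate of least squares under Gaussian noise, and it is minimax for the worst-covered period in every design. No moments, density, symmetry or amplitude bound are needed, and there is no further dependence on the dimension. We also prove an oracle inequality for patterns that are only approximate, hold over an unknown recent window, or must be chosen from a library. The key tool is a deconvolution inequality that is uniform over all continuous probability distributions.

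## 1 Introduction

When the environment drifts, the usual way to calibrate a prediction set is to discount old data. Han, Huang and Wang (2024) showed that the best look-back window can be selected without knowing the drift. Their guarantee holds at a prescribed time, conditionally on the calibration data, for all continuous score distributions. Much real drift, however, is regular: prices grow, and demand follows the calendar. Discounting wastes such data, and under a steep trend no reweighting of past scores is consistent. Their paper closes by asking how to exploit trends and seasonalities while remaining protected against misspecification.

The natural answer is to subtract a fitted pattern from the scores. For Gaussian noise, least squares then gives a coverage error of order $\sqrt{\text{leverage}}$. A distribution-free guarantee is much more demanding. The noise may have no mean, so that least squares fails. It may also put substantial mass on a tiny interval, so that a tiny fitting error destroys coverage. We prove that the Gaussian rate is nevertheless attainable.

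**Main contributions.** We answer the question of Han, Huang and Wang for additive patterns in the scores.

1. We give a polynomial-time method whose coverage error at the current time is, up to logarithmic factors and with high probability, at most
$$\min_k\Big\{\sqrt{d(k)}\,\phi(k)+\sqrt{h(k)}\Big\}.$$
Here $h(k)$ is the largest leverage in the last $k$ periods, $d(k)$ is an effective dimension, and $\phi(k)$ is the drift that remains *after* the best pattern is removed. Only independence and continuity are assumed. For an exact pattern in a balanced design with $n$ observations and $d$ parameters, the error is $\sqrt{d/n}$, so $d$ may be as large as $n/\mathrm{polylog}(n)$.

2. We prove a lower bound for every design. It shows that for simultaneous coverage over a window, Gaussian noise is least favorable among all continuous laws, up to logarithmic factors. It also quantifies the price of guarding against a wrong pattern.

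3. We prove that convolution with an arbitrary continuous distribution cannot hide the first moment of a signed measure. The loss is only polylogarithmic in the total variation of that measure (Theorem 3.1). This is what removes the dependence on the dimension.

**Related works.** The closest work is Han, Huang and Wang (2024), whose setting we adopt. Barber et al. (2023) study fixed weights. Mazzetto and Upfal (2023), Liang, Ren and Chen (2026) and Halkiewicz (2026) select windows or detect drift. The bounds in these works pay for all of the drift, including its predictable part. Baby et al. (2025) exploit smooth trends when estimating a mean in sub-Gaussian noise. Kim (2026) extrapolates distributions in Wasserstein distance under two-sided density bounds.

In fixed-design regression, the role of the largest leverage goes back to Huber (1973). Portnoy (1986) and Mammen (1996) show that residual distributions acquire a dimension-dependent bias even for smooth noise. Lei and Bickel (2021) give exact tests under exchangeable errors, which is a marginal guarantee. Gibbs, Cherian and Candès (2025) and Duchi (2025) control weighted averages of coverage through quantile regression. For nearly arbitrary noise, d'Orsi, Novikov and Steurer (2021) bound the average squared fitting error, assuming a Gaussian design or symmetric noise. To our knowledge, no earlier result attains the leverage rate for training-conditional coverage at a prescribed period, uniformly over designs and noise laws.

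We borrow several ideas. Refinement on fresh samples appears in d'Orsi, Novikov and Steurer (2021), where the number of rounds depends on a bound for the signal. Our refinement equation is the cross-relation of blind channel identification (Xu et al., 1995). Our selection rules follow Lepski (1990) and Goldenshluger and Lepski (2008). The lower bound uses the duality of Donoho (1994), and the covering argument behind Theorem 3.1 adapts Cartan's lemma (Cartan, 1928).

**Notation.** Let $[n]=\{1,\dots,n\}$. For a finite signed measure $\mu$, let $\|\mu\|$ be its total variation norm and $M(\mu)=\int\theta\,\mu(d\theta)$. For a bounded function $G$, put $(G\star\mu)(x)=\int G(x+\theta)\,\mu(d\theta)$. Then $(G\star\mu)\star\pi=G\star(\mu*\pi)$ and $\|G\star\mu\|_\infty\le\|G\|_\infty\|\mu\|$. The concentration function of a cumulative distribution function (CDF) $F$ is
$$Q_F(L)=\sup_x\,[F(x+L)-F(x)].$$
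Quantiles are left quantiles. The letter $C$ denotes absolute constants. The symbol $\lesssim$ hides a factor $C\log^C(2nt|\mathcal V|/\delta)$, whose arguments are defined below.

**Outline.** Section 2 formulates the problem. Section 3 develops the method, and Section 4 gives the upper and lower bounds. Section 5 discusses limitations. Complete proofs are in the appendices.

## 2 Problem setup

### 2.1 From prediction sets to quantiles

Fix a conformity score $s(x,y)$, built from any model trained independently of the calibration data. Period $j\in[t]$ supplies $B_j\ge0$ calibration scores with CDF $F_j$. The case $B_t=0$ covers forecasting. We list all scores as $u_1,\dots,u_n$ and write $j(a)$ for the period of $u_a$. Window $k$ consists of the periods $I_k=\{t-k+1,\dots,t\}$ and contains $B_{t,k}=\sum_{j\in I_k}B_j$ scores.

**Assumption 2.1.** The scores are independent, and $F_1,\dots,F_t$ are continuous.

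This assumption is in force throughout. Given the calibration data, the set $\{y:s(x,y)\le\hat q\}$ covers a fresh observation from period $t$ with probability $F_t(\hat q)$.

**Problem 2.1.** Given $\alpha,\delta\in(0,1)$, find $\hat q$ such that $|F_t(\hat q)-(1-\alpha)|$ is small with probability at least $1-\delta$.

We estimate the whole CDF. If $\hat q$ is the $(1-\alpha)$-quantile of a CDF $\hat G$, then $\hat G(\hat q-)\le1-\alpha\le\hat G(\hat q)$. Continuity of $F_t$ therefore gives
$$|F_t(\hat q)-(1-\alpha)|\le\|\hat G-F_t\|_\infty.\tag{2.1}$$

### 2.2 Patterns, bias and leverage

A *pattern space* is a linear subspace $V\subseteq\mathbb R^t$ that contains the constants. It may be spanned by polynomials, splines, harmonics, holiday indicators or external indices. Multiplicative patterns are handled by taking logarithms of the scores. Define the bias
$$\phi_V(k)=\inf_{v\in V:\,v_t=0}\ \max_{j\in I_k}\|F_j(\cdot+v_j)-F_t\|_\infty .$$
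It is nondecreasing in $k$. It never exceeds the bias $\phi_0(k)=\max_{j\in I_k}\|F_j-F_t\|_\infty$ of Han, Huang and Wang.

A vector $w\in\mathbb R^n$ *reproduces period $i$* for $V$ if $\sum_aw_av_{j(a)}=v_i$ for all $v\in V$. Its entries then sum to one. The *leverage* of period $i\in I_k$ is
$$h_V(k,i)=\sup_{v\in V}\frac{v_i^2}{\sum_{j\in I_k}B_jv_j^2},$$
with $0/0=0$. This is the least value of $\|w\|_2^2$ among reproducing vectors supported on the window. Equivalently, it is the variance of the least-squares fit at period $i$ under unit noise. Put $h_V(k)=\max_{i\in I_k}h_V(k,i)$.

To allow for an unknown period, or other uncertainty about the pattern, we work with a finite library $\mathcal V$ of pattern spaces. We set
$$\phi(k)=\min_{V\in\mathcal V}\phi_V(k),\qquad h(k)=\max_{V,V'\in\mathcal V}h_{V+V'}(k).$$
For $\mathcal V=\{V\}$ these are $\phi_V(k)$ and $h_V(k)$.

## 3 Methodology

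### 3.1 A deconvolution inequality

Suppose for the moment that $u_a=m^*_{j(a)}+\varepsilon_a$, with $m^*\in V$ and $\varepsilon_a\sim F$. Let $m\in V$ be a pilot estimate with error $p=m-m^*$, and let $w$ reproduce period $i$. On fresh data, the weighted residual CDF $\sum_aw_a\mathbf 1\{u_a-m_{j(a)}\le x\}$ estimates
$$F\star\mu_i,\qquad \mu_i=\sum_aw_a\delta_{p_{j(a)}},$$
with uniform accuracy about $\|w\|_2$. The first moment of $\mu_i$ is exactly $p_i$, the correction we need.

Linearizing $F$ would leave a remainder multiplied by $\|w\|_1$, which can be polynomially large. For a rough $F$, the remainder is not small to begin with. The next result avoids linearization.

**Theorem 3.1 (Deconvolution inequality).** *There is an absolute constant $C_*\ge1$ with the following property. Let $F$ be a continuous CDF. Let $\zeta$ be a signed measure on $[-L,L]$ with $\zeta(\mathbb R)=0$ and $M(\zeta)\ne0$. If $A\ge L\|\zeta\|/|M(\zeta)|$, then*
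$$\frac{|M(\zeta)|}{L}\,Q_F(L)\le C_*\log^{C_*}(eA)\,\|F\star\zeta\|_\infty .$$

The proof is in Appendix A.1. A pure shift $\zeta=\delta_L-\delta_0$ has $\|F\star\zeta\|_\infty=Q_F(L)$. Thus any perturbation with the same first moment is nearly as visible as that shift. Positivity of the law of $F$ is essential, because the Fourier transform of $\zeta$ can have many real zeros.

### 3.2 Detrending on a fixed window

Partition the observations, independently of their values, into $R=\lceil\log_2(3n)\rceil+2$ folds.

**Definition 3.1 (Weight system).** A weight system consists of a set $\mathcal K\subseteq[t]$ of windows and a family of vectors $w^{s,i}$. There is one vector for each $k\in\mathcal K$, unordered pair $V,V'\in\mathcal V$ (possibly equal), fold $s$ and period $i\in I_k$. It reproduces period $i$ for $V+V'$ and is supported on the observations of fold $s$ in window $k$. Let $\sigma(k)$ be the largest $\ell_2$ norm of the vectors for window $k$. Let $\Lambda(k)$ be the largest $\ell_1$ norm of the vectors for windows $k'\le k$.

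Least-squares weights on random folds are a default choice; see Corollary 4.1. Define
$$z=\sqrt{32\log(42n^2tR|\mathcal V|/\delta)},\qquad\psi(k)=z\sigma(k),\qquad\kappa=C_*\log^{C_*}(48e\sqrt n).$$

Theorem 3.1 lets each fold halve the error of the pilot. The accuracy we need depends on $F$ and can be arbitrarily fine, so the pilot must already be within a polynomial factor of it. We obtain such a pilot by quantile regression (Koenker and Bassett, 1978), at a level where the noise is concentrated. Second differences of the optimal loss both locate this level and certify the error. Write $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$.

**Algorithm 1 (Detrending on a fixed window).** The input is a window $k\in\mathcal K$, a space $V$ that is a sum of two library members, its weights, and a tolerance $r>0$. Let $\mathcal A_s$ be the set of observations of fold $s$ in the window. If $500\kappa r\ge1$, return any CDF and $m=0$.

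1. *Pilot.* Put $\gamma=10r$ and $\mathcal T=\gamma\mathbb Z\cap(0,1)$. For $\tau\in\mathcal T$, let $m^\tau$ attain
$$J(\tau)=\min_{m\in V}\frac1{|\mathcal A_1|}\sum_{a\in\mathcal A_1}\rho_\tau(u_a-m_{j(a)}).$$
Let $\hat\tau$ minimize $S(\tau)=2J(\tau)-J(\tau-2\gamma)-J(\tau+2\gamma)$ over $\mathcal T\cap(3\gamma,1-3\gamma)$. Set $m=m^{\hat\tau}-m^{\hat\tau}_t$ and $L=nS(\hat\tau)$.

2. *Refinement.* For $s=2,\dots,R$, do the following.

   (a) For $i\in I_k$, compute
   $$\hat G(x)=\frac1{|\mathcal A_s|}\sum_{a\in\mathcal A_s}\mathbf 1\{u_a-m_{j(a)}\le x\},\qquad\hat G_i(x)=\sum_{a\in\mathcal A_s}w_a^{s,i}\mathbf 1\{u_a-m_{j(a)}\le x\}.$$

   (b) If $Q_{\hat G}(3L)\le450\kappa r$ or $s=R$, return $(\hat G,m)$.

   (c) Let $U$ be the uniform law on $[0,L]$. For each $i\in I_k$, let $(\hat\mu,\hat\pi)$ minimize
   $$\|(\hat G\star\mu-\hat G_i\star\pi)\star U\|_\infty\tag{3.1}$$
   over measures on $\{lL/n:l\in\mathbb Z,\ |l|\le n\}$. Here $\pi$ is a probability measure, and $\mu$ is a signed measure with $\mu(\mathbb R)=1$ and $\|\mu\|\le\|w^{s,i}\|_1$. Set $\hat p_i=M(\hat\mu)-M(\hat\pi)$.

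   (d) Let $v\in V$ minimize $\max_{i\in I_k}|v_i-\hat p_i|$. Replace $m$ by $m-v+v_t$ and $L$ by $L/2$.

The function inside the norm in (3.1) is piecewise linear, with polynomially many breakpoints that do not depend on $(\mu,\pi)$. Hence each fitting step is a linear program of polynomial size.

**Theorem 3.2 (Bias-variance bound).** *If $r>\Lambda(k)\phi_V(k)+\psi(k)$, then with probability at least $1-\delta/(R|\mathcal V|)$, the output of Algorithm 1 satisfies*
$$\|\hat G-F_t\|_\infty\le500\kappa r,\qquad\max_{i\in I_k}\|\hat G(\cdot-m_i)-F_i\|_\infty\le1000\kappa r .$$

The proof is in Appendix A.2.

### 3.3 Adaptive choice of the window and the pattern

The bias is unknown, so we compare estimates across patterns and tolerances.

**Algorithm 2 (Adaptive detrending for predictive inference).** For $\ell=0,1,\dots$, put $r_\ell=2^{-\ell}$ and $k_\ell=\min\{k\in\mathcal K:2\psi(k)\le r_\ell\}$, for as long as this set is nonempty. If there is no such level, let $\hat G$ be any CDF and go to the last step.

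1. At each level $\ell$, run Algorithm 1 on $(k_\ell,V+V',r_\ell)$ for every unordered pair $V,V'\in\mathcal V$. Call the resulting CDF $\hat G_{V,V'}$. Let $\hat V$ minimize $\max_{V'}\|\hat G_{V,V'}-\hat G_{V,V}\|_\infty$ over $V$, and set $\hat G^{(\ell)}=\hat G_{\hat V,\hat V}$.
2. Let $\hat\ell$ be the largest level $\ell$ such that $\|\hat G^{(\ell)}-\hat G^{(\ell')}\|_\infty\le3000\kappa r_{\ell'}$ for all $\ell'\le\ell$. Set $\hat G=\hat G^{(\hat\ell)}$.
3. Return $\hat C_t(x)=\{y:s(x,y)\le\hat q\}$, where $\hat q$ is the $(1-\alpha)$-quantile of $\hat G$.

Since $\sigma(k)\ge n^{-1/2}$, there are at most $R$ levels.

## 4 Theoretical analysis

**Theorem 4.1 (Oracle inequality).** *For every weight system, with probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all $\alpha\in(0,1)$,*
$$\Big|\mathbb P\big(y_t\in\hat C_t(x_t)\mid\text{calibration data}\big)-(1-\alpha)\Big|\le\|\hat G-F_t\|_\infty\le18000\,\kappa\min_{k\in\mathcal K}\{\Lambda(k)\phi(k)+\psi(k)\}.$$

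Define the effective dimension $d(k)=\max\{B_{t,k'}h(k'):k'\le k,\ h(k')\le1\}$, with $d(k)=1$ if this set is empty. When all leverages in a window are equal, $B_{t,k}h_V(k)$ is the dimension of $V$ on that window.

**Corollary 4.1 (Leverage rate).** *Assign the observations to folds independently and uniformly. Use the reproducing weights of least $\ell_2$ norm, with*
$$\mathcal K=\{k:h(k)\le h_0\},\qquad h_0=\frac1{8R\log(Rt^2|\mathcal V|^2/\delta)}.$$
*With probability at least $1-2\delta$, these weights exist and*
$$\|\hat G-F_t\|_\infty\lesssim\min_{k\in[t]}\Big\{\sqrt{d(k)}\,\phi(k)+\sqrt{h(k)}\Big\}.$$

Both results are proved in Appendix A.3. They include a safeguard. For any window with $h(k)\le1$, the bound is at most $\sqrt{d(k)}\,\{\phi_0(k)+B_{t,k}^{-1/2}\}$, however wrong the library is. If the library contains only the constants, then $d(k)=1$. We then recover the oracle inequality of Han, Huang and Wang for fixed $\alpha$, up to logarithmic factors.

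**Example 4.1 (Steep trend).** Let $B_j=1$ and $u_j=v_j+\varepsilon_j$, where $v$ is a polynomial of degree less than $q$ and the noise is i.i.d. If $t\ge8q^2$, Markov's polynomial inequality shows that $|v|$ is at least half its maximum over $[1,t]$ on an interval of length $(t-1)/(4q^2)$. Hence $h(t)\le Cq^2/t$. The coverage error is $\lesssim q/\sqrt t$ for all coefficients and all continuous noise laws.

For comparison, take $v_j=2j$ and $\varepsilon_j\sim\mathrm{Unif}(0,1)$. Any weighted empirical quantile is an observed score or $\pm\infty$. Its coverage is then $0$, $1$, or the uniform variable $F_t(u_t)$, so it is inconsistent.

**Example 4.2 (Many cycles).** Let $B_j=1$. Let $V$ consist of the real sequences $v_j=\sum_{l=1}^dc_le^{2\pi\mathrm if_lj}$, where the frequency set is symmetric, contains $0$, and is $4/t$-separated modulo one. The inequality of Montgomery and Vaughan (1974) gives $\frac t2\|c\|_2^2\le\sum_jv_j^2\le2t\|c\|_2^2$, so every leverage is of order $d/t$. If the pattern is exact, the coverage error is $\lesssim\sqrt{d/t}$. In particular, there is no barrier at $d\approx\sqrt t$.

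**Example 4.3 (Unknown period, evolving profile).** Let $B_j=B\ge R$, with each batch split evenly among the folds. Let $V_P$ consist of the sequences that are affine on each residue class modulo $P$, and take $\mathcal V=\{V_P:P\le P_0\}$.

For $k\ge9P_0$, put $N=\lfloor(k-1)/(4P_0)\rfloor$. Each $i\in I_k$ has $2NP_0$ periods of the window on one side. Let $E_P$ be the filter that performs least-squares linear extrapolation from lags $P,\dots,NP$ on that side. Its $\ell_1$ and $\ell_2$ norms are $O(1)$ and $O(N^{-1/2})$. As in the filter calculus of Juditsky and Nemirovski (2009), $E_P+E_{P'}-E_PE_{P'}$ reproduces $V_P+V_{P'}$. Theorem 4.1 gives error
$$\lesssim\min_{9P_0\le k\le t}\Big\{\phi(k)+\sqrt{P_0/(Bk)}\Big\}.$$
Suppose that the noise has density at most one, and that each season's location has second derivative at most $\Delta$ in absolute value. Then $\phi(k)\le C\Delta k^2$. When the balancing window lies in the allowed range, the error is $\lesssim\Delta^{1/5}(P_0/B)^{2/5}$, whatever the seasonal amplitudes and slopes.

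We now turn to optimality. Fix $\mathcal V=\{V\}$, a window $k$ and a bias level $\varphi\ge0$. For $i\in I_k$, let
$$\omega_i=\min\big\{\varphi\|w\|_1+\|w\|_2:\ w\text{ is supported on the window and reproduces period }i\big\},$$
with $\min\varnothing=\infty$. This is the best bias-variance trade-off of a linear estimator in unit Gaussian noise.

**Theorem 4.2 (Lower bound).** *For every $i\in I_k$, there are two environments with unit-variance Gaussian scores, one with $\phi_V(t)=0$ and the other with $\phi_0(k)\le\varphi$, that have the following property. In at least one of them, any given estimator $\hat q$ satisfies*
$$\mathbb P\Big(|F_i(\hat q)-(1-\alpha)|\ge c_\alpha\min\{1,\omega_i,B_i^{-1/2}\}\Big)\ge\frac38,$$
*where $c_\alpha>0$ depends only on $\alpha$.*

The first environment follows the pattern exactly over the whole history. The second is nearly stationary in the window. A method that fully exploits exact patterns must therefore pay for the larger weights even when recent data show no pattern at all.

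**Corollary 4.2 (Minimax rate for every design).** *Let*
$$\mathcal R=\inf_{(\hat q_i)}\ \sup_{\phi_V(k)\le\varphi}\mathbb E\max_{i\in I_k}|F_i(\hat q_i)-(1-\alpha)|,\qquad\omega^*=\min\Big\{1,\ \max_{i\in I_k}\omega_i,\ \max_{i\in I_k}B_i^{-1/2}\Big\},$$
*where the supremum is over all continuous score distributions with the stated bias. Suppose that $\varphi=0$, or that every nonempty batch has at least $R$ observations. Then $c'_\alpha\,\omega^*\le\mathcal R\lesssim\omega^*$, where $c'_\alpha>0$ depends only on $\alpha$. For $\varphi=0$, we have $\omega^*=\min\{1,\sqrt{h_V(k)}\}$.*

These results are proved in Appendix A.4. Appendix A.5 shows that the largest leverage cannot be replaced by that of the current period. There are designs with $h_V(t,t)\to0$ in which the current quantile cannot be estimated consistently.

## 5 Discussions

Additive trends and seasonalities can be exploited without distributional assumptions at essentially their Gaussian cost. The pattern need not be exact, and its duration need not be known.

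The result concerns rates. The constants and the power of the logarithm are large, and we have not tested the method numerically. We do not retain the factor $\sqrt{\alpha(1-\alpha)}$ of Han, Huang and Wang. For batches smaller than $R$, the bias factor $\sqrt{d(k)}$ is not claimed to be optimal. The lower bounds concern sets obtained by thresholding the score. Finally, our patterns shift the score on one fixed scale. Simultaneous patterns in location and spread would seem to need a version of Theorem 3.1 for the affine group, which we leave open.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Rescale so that $L=1$, and note that $A\ge1$. Let $\nu$ be the law of $F$, and put $K(x)=\zeta([-x,\infty))/M(\zeta)$. Then $K$ vanishes outside $[-1,1]$, $\int K=1$ and $\|K\|_1\le A$. By Fubini's theorem, $F\star\zeta=M(\zeta)\,K*\nu$. Define
$$\Phi(T)=T\,Q_F(1/T).$$
We must show that $\Phi(1)\le C\log^C(eA)\,\|K*\nu\|_\infty$.

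**Step 1: multipliers.** For a smooth compactly supported $\chi$, put
$$\check\chi(x)=\frac1{2\pi}\int\chi(\xi)e^{\mathrm i\xi x}d\xi,\qquad\|\chi\|_\nu=\|\check\chi*\nu\|_\infty.$$
Suppose that $\chi$ is supported in an interval of length $O(\rho)$, with $|\chi|=O(1)$ and $|\chi''|=O(\rho^{-2})$. Then $|\check\chi(x)|\le C\rho/(1+\rho^2x^2)$. Summing over intervals of length $1/\rho$ gives
$$\|\chi\|_\nu\le C\Phi(\rho).\tag{A.1}$$
This bound does not depend on where the support is located.

Fix a smooth $\chi_1$ supported in $[-\frac12,\frac12]$, with $\check\chi_1\ge0$ everywhere and $\check\chi_1>0$ on $[-1,1]$. The self-convolution of an even nonnegative bump on $[-\frac14,\frac14]$ has these properties. With $\chi_T(\xi)=\chi_1(\xi/T)$, positivity of $\nu$ gives
$$\Phi(T)\le C\|\chi_T\|_\nu.\tag{A.2}$$
Also fix a smooth $\beta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

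**Step 2: reduction to a polynomial.** Write $\hat K(\xi)=\int K(x)e^{-\mathrm i\xi x}dx=\sum_jc_j\xi^j$, where $c_0=1$ and $|c_j|\le A/j!$. Let $P$ be its Taylor polynomial of order $D$, for an integer $D\ge\log(eA)$ chosen later. The function $\beta(\hat K-P)$ and its second derivative are bounded by $CAe^{-D}$. By (A.1), every smooth $f$ supported in $[-1,1]$ satisfies
$$\|fP\|_\nu\le\|\check f\|_1\,\eta,\qquad\eta:=\|K*\nu\|_\infty+CAe^{-D}\Phi(1).\tag{A.3}$$

Let $z_i$ be the complex zeros of $P$, listed with multiplicity, and put $a_i=|z_i|$. Since $|P(\xi)-1|\le A(e^{|\xi|}-1)$ for complex $\xi$, we have $a_i>1/(2A)$. Define
$$N(\rho)=\sum_i\min\{1,\rho/a_i\},\qquad\tilde N=\max\{\tfrac12,N\},\qquad\mathsf n(\xi,\rho)=\#\{i:|\xi-z_i|\le\rho\}.$$
The function $N$ is continuous and nondecreasing, and $\mathsf n(0,\rho)\le N(\rho)\le D$. With $\rho_*=1/(4AD)$, we have $N(\rho_*)\le\frac12$.

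**Step 3: induction on scales.** We prove the following claim in Steps 4 and 5.

*Claim.* For each $T\in(0,1]$, there is a finite, possibly empty, family of radii $\rho_l\in(0,T]$ such that
$$\Phi(T)\le C_0\Big(D^2\eta+\sum_l\Phi(\rho_l)\Big),\qquad\tilde N(\rho_l)\le\tfrac34\tilde N(T),\qquad\sum_l\tilde N(\rho_l)\le2\tilde N(T).\tag{A.4}$$
Here $C_0$ is an absolute constant.

Assume the claim, and fix an absolute $c\ge1$ with $2C_0(3/4)^{c-1}\le\frac12$. The number $\Theta=\sup_{0<T\le1}\Phi(T)/\tilde N(T)^c$ is finite. By (A.4),
$$\sum_l\Phi(\rho_l)\le\Theta\sum_l\tilde N(\rho_l)^c\le2(3/4)^{c-1}\,\Theta\,\tilde N(T)^c .$$
Hence $\Theta\le2^cC_0D^2\eta+\Theta/2$, and so $\Phi(1)\le\Theta D^c\le CD^{c+2}\eta$. Take $D=\lceil C_1\log(eA)\rceil$ with $C_1$ a large absolute constant. The second term of $\eta$ then contributes at most $\Phi(1)/2$, and the theorem follows.

**Step 4: covering the set where $P$ is small.** Fix $T$ and write $N_T=N(T)$.

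Suppose first that $N_T<1$. Then every $a_i$ exceeds $T$, and $|P(\xi)|\ge1-\sum_i|\xi|/a_i\ge\frac12$ on $[-T/2,T/2]$. Every point of this interval is at distance at least $\rho_*$ from the zeros. In this case we use no radii.

Now suppose that $N_T\ge1$. Choose $b\in(\rho_*,T)$ with $N(b)=\frac34N_T$, and put $\lambda=10^5$. If $\lambda b\ge T/2$, then $\Phi(T)\le TQ_F(1/b)\le2\lambda\Phi(b)$, and (A.4) holds with the single radius $b$. So assume that $\lambda b<T/2$.

Call $\xi\in[-T/2,T/2]$ *crowded* if $\mathsf n(\xi,\rho)>N(\rho)$ for some $\rho\in[\rho_*,b]$. An uncrowded point has no zero within distance $\rho_*$. It therefore satisfies $\mathsf n(\xi,\rho)\le N(\rho)$ for all $\rho\le b$. We show that
$$|P(\xi)|\ge1\qquad\text{if $\xi$ is uncrowded and }y:=|\xi|/b\ge\lambda.\tag{A.5}$$

Put $d_i=|\xi-z_i|$, so that $|P(\xi)|=\prod_id_i/a_i$. We have
$$\sum_i\log_+\frac b{d_i}=\int_0^b\mathsf n(\xi,\rho)\frac{d\rho}\rho\le\int_0^bN(\rho)\frac{d\rho}\rho=\sum_i\log_+\frac b{a_i}+N(b).$$
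Consequently,
$$\log|P(\xi)|\ge\sum_i\log\frac{\max\{d_i,b\}}{\max\{a_i,b\}}-N_T .$$
Split this sum into three groups.

- *Zeros with $a_i\le12b$.* Each contributes at least $\log\frac{y-12}{12}>0$. Their number is at least $N(b)-N(12b)/12\ge\frac23N_T$.
- *Zeros with $12b<a_i\le T$.* There are at most $\frac13N_T$ of them. Since $a_i\le|\xi|+d_i$, each contributes at least $-\log(y+1)$.
- *Zeros with $a_i>T$.* Each contributes at least $\log(1-|\xi|/a_i)\ge-T/a_i$. Their total is at least $-N_T$.

Thus
$$\log|P(\xi)|\ge\frac{N_T}3\log\frac{(y-12)^2}{144(y+1)}-2N_T\ge0,$$
because the fraction exceeds $e^6$ for $y\ge10^5$. This proves (A.5).

Attach to each crowded point the interval given by a witnessing radius. The Vitali covering lemma yields disjoint intervals $[\xi_l-\rho_l,\xi_l+\rho_l]$, $l\ge1$, whose fivefold dilations cover all crowded points. The corresponding complex disks are disjoint and lie in the disk of radius $T$ about zero. Each contains at least one zero, and at least $\tilde N(\rho_l)$ zeros. So there are at most $D$ of them, and $\sum_{l\ge1}\tilde N(\rho_l)\le N_T$.

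Order them by decreasing radius and add $\rho_0=b$. The last two conditions in (A.4) then hold.

**Step 5: decomposing the multiplier.** Put $\beta_0(\xi)=\beta(\xi/(\lambda b))$, and $\beta_l(\xi)=\beta((\xi-\xi_l)/(5\rho_l))$ for $l\ge1$. Then
$$\chi_T=\sum_{l\ge0}\chi_T\beta_l\prod_{l'<l}(1-\beta_{l'})+g,\qquad g=\chi_T\prod_{l\ge0}(1-\beta_l).\tag{A.6}$$
In the case $N_T<1$, the sum is empty and $g=\chi_T$.

For given $\xi$ and $\rho$, at most $22$ indices $l'\ge1$ have $\rho_{l'}\in[\rho,2\rho)$ and $|\xi-\xi_{l'}|\le10\rho_{l'}$. Indeed, their intervals are disjoint, have length at least $2\rho$, and lie within $22\rho$ of $\xi$. Summing over dyadic scales gives the pointwise bounds
$$\sum_{l'\le l}|\beta'_{l'}|\le C/\rho_l,\qquad\sum_{l'\le l}|\beta''_{l'}|\le C/\rho_l^2.$$
By (A.1), the $l$-th summand in (A.6) has $\|\cdot\|_\nu$ at most $C\Phi(\rho_l)$.

It remains to bound $\|g\|_\nu$. On the support of $g$, we have $|P|\ge\frac12$, and every zero is at distance at least $\rho_*$. Put $f=g/P$ and $X=T(1/T+D/\rho_*)^2$. Direct differentiation gives $\|f\|_1\le CT$ and $\|f''\|_1\le CX$.

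We also have $\|f'\|_1\le CD$. First, $\|g'\|_1\le CD$. Second, on the real line, the real and imaginary parts of $1/P$ are rational functions of degree at most $2D$. Each is either constant or takes every value at most $2D$ times. Their variation on $\{|P|\ge\frac12\}$ is therefore at most $8D$ each.

Integration by parts now gives $|\check f(x)|\le C\min\{T,\,D/|x|,\,X/x^2\}$. Splitting the integral at $1/T$ and $X$, and using $XT\le(1+4AD^2)^2$, we get
$$\|\check f\|_1\le C\big(1+D\log(XT)\big)\le CD^2 .$$
By (A.3), $\|g\|_\nu\le CD^2\eta$. Together with (A.2) and (A.6), this proves the claim. ∎

### A.2 Proof of Theorem 3.2

We may assume that $500\kappa r<1$. Write $F=F_t$, $Q=Q_F$, $\sigma=\sigma(k)$ and $\Lambda=\Lambda(k)\ge1$. Choose $m^*\in V$ with $m_t^*=0$ such that $\varphi=\max_{j\in I_k}\|F_j(\cdot+m_j^*)-F\|_\infty$ satisfies $\Lambda\varphi+z\sigma\le r$. Note that $n^{-1/2}\le\sigma\le r<1$.

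The function $Q$ is continuous, with $Q(0)=0$ and $Q(\infty)=1$. Hence we can fix $L^*>0$ with $Q(L^*)=100r$.

**Step 1: the pilot.** We show that, outside an event of probability $2n^2e^{-z^2/32}$, the initial pair $(m,L)$ satisfies
$$\max_{j\in I_k}|m_j-m_j^*|\le L,\qquad0<L\le3nL^*.\tag{A.7}$$

Let $q(\tau)$ be the $\tau$-quantile of $F$, and let $\operatorname{avg}$ denote the average over $a\in\mathcal A_1$. For $v\in V$, put
$$|v|_1=\operatorname{avg}|v_{j(a)}|,\qquad\mathcal L_\tau(v)=\operatorname{avg}\rho_\tau(\varepsilon_a-v_{j(a)}),\qquad\varepsilon_a=u_a-m^*_{j(a)}.$$
Then $e^\tau=m^\tau-m^*$ minimizes $\mathcal L_\tau$ over $V$, with value $J(\tau)$. For a constant $c$,
$$\mathcal L_\tau(c+v)-\mathcal L_\tau(c)=\operatorname{avg}\int_c^{c+v_{j(a)}}(\mathbf 1\{\varepsilon_a\le x\}-\tau)\,dx .$$

The reproducing weights show that the restriction of $V$ to $\mathcal A_1$ has all leverages at most $\sigma^2$. Apply Lemma B.2 to the functions $y\mapsto\int_c^{c+y}\mathbf 1\{\varepsilon_a\le x\}dx$, for each of the at most $n$ points $c\in q(\mathcal T)$. The CDF of $\varepsilon_a$ is within $\varphi$ of $F$. So, outside an event of the stated probability,
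$$\Big|\mathcal L_\tau(c+v)-\mathcal L_\tau(c)-\operatorname{avg}\int_c^{c+v_{j(a)}}(F(x)-\tau)\,dx\Big|\le r|v|_1\tag{A.8}$$
for all $v\in V$, all $c\in q(\mathcal T)$ and all $\tau$.

For $\tau\in\mathcal T\cap(\gamma,1-\gamma)$, put $c=q(\tau)$ and $g(\tau)=q(\tau+\gamma)-q(\tau-\gamma)>0$. For every real $y$,
$$\int_c^{c+y}(F-\tau)\ge\gamma\,(|y|-g(\tau))_+.$$
Apply (A.8) with $v=e^\tau-c$. Optimality of $e^\tau$ gives $\gamma(|v|_1-g(\tau))\le r|v|_1$. Since $\gamma=10r$, we obtain
$$|e^\tau-q(\tau)|_1\le2g(\tau),\qquad\mathcal L_\tau(q(\tau))-2rg(\tau)\le J(\tau)\le\mathcal L_\tau(q(\tau)).\tag{A.9}$$

Now let $\tau\in\mathcal T\cap(3\gamma,1-3\gamma)$ and $c_\pm=q(\tau\pm\gamma)$. By (A.8) with the constant vector $v=c_\pm-c$,
$$J(\tau\pm2\gamma)\le\mathcal L_{\tau\pm2\gamma}(c_\pm)\le\mathcal L_{\tau\pm2\gamma}(c)-(\gamma-r)|c_\pm-c| .$$
For fixed $c$, the loss is affine in its level. Combining this with (A.9) gives
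$$S(\tau)\ge(\gamma-5r)g(\tau)=5rg(\tau).\tag{A.10}$$
The loss is also $1$-Lipschitz for $|\cdot|_1$. Using (A.9) at $\tau$ and at $\tau\pm2\gamma$, we get
$$S(\tau)\le\sum_\pm\big[\mathcal L_{\tau\pm2\gamma}(c)-J(\tau\pm2\gamma)\big]\le\sum_\pm|e^{\tau\pm2\gamma}-c|_1\le3\,[q(\tau+3\gamma)-q(\tau-3\gamma)].\tag{A.11}$$

Some interval $[x,x+L^*]$ has mass greater than $8\gamma$. Then $(F(x),F(x+L^*))$ contains seven consecutive points of $\mathcal T$. Applying (A.11) at the middle one gives $S(\hat\tau)\le3L^*$. By (A.10), $S(\hat\tau)>0$.

For $i\in I_k$, reproduction together with (A.9) and (A.10) gives
$$|e_i^{\hat\tau}-q(\hat\tau)|\le\|w^{1,i}\|_\infty\,n\,|e^{\hat\tau}-q(\hat\tau)|_1\le\sigma n\,\frac{2S(\hat\tau)}{5r}\le\frac25L .$$
Since $m_i-m_i^*=e_i^{\hat\tau}-e_t^{\hat\tau}$, this proves (A.7).

**Step 2: concentration in one round.** Consider round $s$ and condition on the earlier folds. Suppose that $p=m-m^*\in V$ satisfies $p_t=0$ and $\max_{j\in I_k}|p_j|\le L$. Write $w^i=w^{s,i}$ and define
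$$\pi_0=\frac1{|\mathcal A_s|}\sum_{a\in\mathcal A_s}\delta_{p_{j(a)}},\qquad\mu_i=\sum_aw^i_a\delta_{p_{j(a)}}.$$
Then $M(\mu_i)=p_i$. Use Lemma B.1 and the bounds $1\le\|w^i\|_1\le|\mathcal A_s|^{1/2}\sigma$. Outside an event of conditional probability $4(t+1)e^{-z^2/8}$, for all $i\in I_k$,
$$\|\hat G_i-F\star\mu_i\|_\infty\le r,\qquad\|w^i\|_1\,\|\hat G-F\star\pi_0\|_\infty\le r .\tag{A.12}$$

Since $F(x-L)\le(F\star\pi_0)(x)\le F(x+L)$ and $Q(3L)\le3Q(L)$, it follows that
$$Q(L)-2r\le Q_{\hat G}(3L)\le3Q(L)+2r .$$

If $Q_{\hat G}(3L)\le450\kappa r$, then $Q(L)\le452\kappa r$. Hence $\|\hat G-F\|_\infty\le r+Q(L)\le453\kappa r$, and
$$\|\hat G(\cdot-m_i)-F_i\|_\infty\le453\kappa r+Q(L)+\varphi\le906\kappa r .$$
These are the required bounds. Otherwise, $Q(L)>144\kappa r$.

**Step 3: the error halves.** Suppose that $Q(L)>144\kappa r$, and fix $i\in I_k$. For a feasible pair $(\mu,\pi)$, put
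$$\zeta(\mu,\pi)=(\pi_0*\mu-\mu_i*\pi)*U .$$
By (A.12), the objective (3.1) differs from $\|F\star\zeta(\mu,\pi)\|_\infty$ by at most $2r$.

We have $\zeta(\mu_i,\pi_0)=0$. Rounding the atoms of $\mu_i$ and $\pi_0$ to the grid gives a feasible pair. Since $F\star U$ is $(1/L)$-Lipschitz, this pair has $\|F\star\zeta\|_\infty\le2\|w^i\|_1/n\le2r$. Therefore $\hat\zeta=\zeta(\hat\mu,\hat\pi)$ satisfies
$$\|F\star\hat\zeta\|_\infty\le6r .$$

The measure $\hat\zeta$ has total mass zero, is supported in $[-3L,3L]$, and has norm at most $2\sqrt n$. With $\bar p=M(\pi_0)$, its first moment is $\hat p_i-p_i+\bar p$. If this exceeded $L/8$ in absolute value, Theorem 3.1 with $A=48\sqrt n$ would give $Q(3L)/24\le6\kappa r$, a contradiction. Hence
$$\max_{i\in I_k}|\hat p_i-(p_i-\bar p)|\le L/8 .$$

Since $p-\bar p\in V$, the vector $v$ in step (d) is within $L/4$ of $p-\bar p$ on $I_k$. The new error $p-v+v_t$ vanishes at $t$ and is at most $L/2$ in absolute value on $I_k$. Thus the hypothesis of Step 2 holds in the next round.

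**Step 4: termination.** If round $R$ is reached, then $L\le L^*$ by (A.7). Hence $Q(L)\le100r$, and the first alternative in Step 2 must occur. Since $R\le5n$, the total failure probability is at most
$$2n^2e^{-z^2/32}+4R(t+1)e^{-z^2/8}\le42n^2t\,e^{-z^2/32}=\frac{\delta}{R|\mathcal V|}.\qquad∎$$

### A.3 Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** The first inequality is (2.1). Let $k^*$ and $V^*$ attain $E=\min_{k,V}\{\Lambda(k)\phi_V(k)+\psi(k)\}$. We may assume that $2E<1$. Let $\ell^*$ be the largest $\ell$ with $r_\ell>2E$, so that $r_{\ell^*}\le4E$.

For $\ell\le\ell^*$, the window $k_\ell$ exists and is at most $k^*$. By monotonicity, for every $V'\in\mathcal V$,
$$\Lambda(k_\ell)\,\phi_{V^*+V'}(k_\ell)+\psi(k_\ell)\le E+r_\ell/2<r_\ell .$$
By Theorem 3.2 and a union bound, with probability at least $1-\delta$, we have $\|\hat G_{V^*,V'}-F_t\|_\infty\le500\kappa r_\ell$ for all such $\ell$ and $V'$.

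On this event, the selection criterion of $V^*$ is at most $1000\kappa r_\ell$, and hence so is that of $\hat V$. Therefore
$$\|\hat G^{(\ell)}-F_t\|_\infty\le\|\hat G_{\hat V,\hat V}-\hat G_{\hat V,V^*}\|_\infty+\|\hat G_{\hat V,V^*}-F_t\|_\infty\le1500\kappa r_\ell$$
for all $\ell\le\ell^*$. It follows that $\hat\ell\ge\ell^*$. Comparing $\hat G$ with $\hat G^{(\ell^*)}$ gives $\|\hat G-F_t\|_\infty\le4500\kappa r_{\ell^*}\le18000\kappa E$. ∎

**Proof of Corollary 4.1.** We use the matrix Chernoff inequality (Tropp, 2012). Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $h$, and that their sum has mean $\theta I$. Then the least eigenvalue of the sum is below $\theta/2$ with probability at most $de^{-\theta/(8h)}$.

Fix $k\in\mathcal K$, a pair $V,V'$ and a fold. Take an orthonormal basis for the restriction of $V+V'$ to the observations in the window. The rows $x_a$ of the basis matrix satisfy $\|x_a\|_2^2\le h(k)$. Apply the inequality to $\mathbf 1\{a\in\mathcal A_s\}x_ax_a^\top$, with $\theta=1/R$ and $d\le t$. By a union bound, with probability at least $1-\delta$,
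$$\sum_{a\in\mathcal A_s}v_{j(a)}^2\ge\frac1{2R}\sum_{j\in I_k}B_jv_j^2\qquad\text{for all }v\in V+V',$$
simultaneously over windows, pairs and folds.

On this event the weights exist, and $\sigma(k)^2\le2Rh(k)$. The Cauchy–Schwarz inequality gives $\Lambda(k)^2\le2Rd(k)$. Theorem 4.1, applied conditionally on the folds, handles $k\in\mathcal K$. For $k\notin\mathcal K$ the bound is trivial, since $1\lesssim\sqrt{h_0}$. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.2

**Proof of Theorem 4.2.** Put $\Delta=\frac14\min\{1,\omega_i,B_i^{-1/2}\}$. The dual unit ball of the norm $\varphi\|\cdot\|_1+\|\cdot\|_2$ is $\{b+c:\|b\|_\infty\le\varphi,\ \|c\|_2\le1\}$. By finite-dimensional duality and rescaling, there is $v\in V$ with $v_i=\Delta$ such that, on the observations in the window,
$$v_{j(a)}=b_a+c_a,\qquad\|b\|_\infty\le\varphi/4,\qquad\|c\|_2\le1/4 .$$
If $\omega_i=\infty$, this holds with $b=c=0$. Averaging within batches, we may assume that $b$ and $c$ depend only on the period. Set $b_j=0$ for empty batches, and reset $b_i=0$.

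In the first environment, period $j$ has law $\mathcal N(v_j,1)$. The second agrees with the first before the window and has law $\mathcal N(b_j,1)$ for $j\in I_k$. They satisfy $\phi_V(t)=0$ and $\phi_0(k)\le\varphi$, respectively. The Kullback–Leibler divergence between the two laws of the data is
$$\frac12\sum_{j\in I_k}B_j(v_j-b_j)^2\le\frac12\Big(\frac1{16}+B_i\Delta^2\Big)\le\frac1{16}.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

The target quantiles at period $i$ differ by $\Delta$. So, in one environment, $\hat q$ misses its target by at least $\Delta/2$ with probability at least $3/8$. Within distance $1/8$ of its $(1-\alpha)$-quantile, the normal density is bounded below by a constant depending only on $\alpha$. The result follows. ∎

**Proof of Corollary 4.2.** For the lower bound, note that $\varphi\le\omega_i\le\varphi+B_i^{-1/2}$ for every $i$. The second inequality comes from averaging batch $i$. Let $\omega=\max_i\omega_i$.

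If $\omega\ge2\varphi$, a period that maximizes $\omega_i$ has $B_i^{-1/2}\ge\omega/2$. Otherwise every period has $\omega_i\ge\omega/2$, and we choose one with the smallest batch. In both cases, some $i$ has $\min\{1,\omega_i,B_i^{-1/2}\}\ge\omega^*/2$. Theorem 4.2 now gives the lower bound.

For the upper bound, take $\delta=1/(2n)$. Failure events then cost $O(\omega^*)$, because $\omega^*\ge n^{-1/2}$. The bound $1$ is trivial. Each batch's own empirical quantile gives $\mathcal R\lesssim\max_iB_i^{-1/2}$, by Lemma B.1. It remains to prove $\mathcal R\lesssim\omega$ when $\omega<\infty$.

If the nonempty batches have size at least $R$, split each evenly among the folds. Every part then has at least $B_j/(2R)$ observations. A minimizer for $\omega_i$ may be taken constant within batches. Spread each batch's total weight evenly over its part in fold $s$. This preserves reproduction and the $\ell_1$ norm, and multiplies the $\ell_2$ norm by at most $\sqrt{2R}$. With $\mathcal K=\{k\}$, we get $\Lambda(k)\varphi+\psi(k)\lesssim\omega$.

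If $\varphi=0$, the random folds of Corollary 4.1 give the same bound when $h_V(k)\le h_0$. When $h_V(k)>h_0$, the claim is trivial.

Run Algorithm 1 with $r=2(\Lambda(k)\varphi+\psi(k))$, and let $\hat q_i$ be the $(1-\alpha)$-quantile of $\hat G(\cdot-m_i)$. Theorem 3.2 completes the proof. ∎

### A.5 The current leverage alone does not suffice

Let $t=2N+1$, $B_t=0$, and $B_j=1$ for $j<t$. Take $V=\{v:v_{2l-1}+v_{2l}=2v_t\text{ for all }l\in[N]\}$. Then $h_V(t,t)=1/(2N)$.

We use an example of Feller (1971, Section XV.2a). Let $f_1$ be the $2$-periodic extension of $1-|\xi|$ from $[-1,1]$, and let $f_2(\xi)=2f_1(\xi/2)-1$. Both are characteristic functions of symmetric laws, and $f_1^2=f_2^2$. The first law has mass $1/2$ at zero and the rest on odd multiples of $\pi$. The second lives on odd multiples of $\pi/2$.

Convolve each law with $\mathrm{Unif}(-\frac12,\frac12)$. On $[-\frac12,\frac12]$, the first CDF then rises from $\frac14$ to $\frac34$, while the second equals $\frac12$. For $1-\alpha=\frac58$, every threshold has coverage error at least $\frac18$ under one of the two laws.

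Use these as noise laws, with the pattern $(\theta_1,-\theta_1,\dots,\theta_N,-\theta_N,0)$ and independent $\theta_l\sim\mathrm{Unif}(-H,H)$. The sums $u_{2l-1}+u_{2l}$ have the same distribution under both noise laws. As $H\to\infty$, the joint law of these sums and $(u_{2l-1})_{l\le N}$ approaches, in total variation, that of the sums together with independent $\mathrm{Unif}(-H,H)$ variables. So the distance between the two laws of the data tends to zero. For every $N$ and every estimator, the worst-case probability of a coverage error of at least $\frac18$ is therefore at least $\frac12$. ∎

## Appendix B. Technical lemmas

Both lemmas use standard tools from Ledoux and Talagrand (1991). Let $\epsilon_a$ be independent random signs, and let $\Psi$ be nonnegative, convex and increasing.

- *Symmetrization.* For independent processes $X_a$,
$$\mathbb E\,\Psi\Big(\sup\Big|\sum_a(X_a-\mathbb EX_a)\Big|\Big)\le\mathbb E\,\Psi\Big(2\sup\Big|\sum_a\epsilon_aX_a\Big|\Big).$$
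- *Contraction.* For $1$-Lipschitz functions $g_a$ with $g_a(0)=0$, and $v$ ranging over a bounded set,
$$\mathbb E\,\Psi\Big(\sup_v\Big|\sum_a\epsilon_ag_a(v_a)\Big|\Big)\le\mathbb E\,\Psi\Big(2\sup_v\Big|\sum_a\epsilon_av_a\Big|\Big).$$
- *Lévy's inequality.* The partial sums $S_1,\dots,S_N$ of independent symmetric variables satisfy $\mathbb P(\max_l|S_l|>x)\le2\,\mathbb P(|S_N|>x)$.

**Lemma B.1 (Weighted empirical CDF).** *For independent real variables $X_a$, fixed weights $w$ and $z>0$,*
$$\mathbb P\Big(\sup_x\Big|\sum_aw_a\big(\mathbf 1\{X_a\le x\}-\mathbb P(X_a\le x)\big)\Big|>z\|w\|_2\Big)\le4e^{-z^2/8}.$$

*Proof.* Let $Z$ be the supremum. Symmetrize and condition on the $X_a$. The resulting sums are partial sums of $\epsilon_aw_a$, taken in the order of the $X_a$. By Lévy's inequality, for $\lambda>0$,
$$\mathbb Ee^{\lambda Z}\le2\,\mathbb Ee^{2\lambda|\sum_a\epsilon_aw_a|}\le4e^{2\lambda^2\|w\|_2^2}.$$
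Apply Markov's inequality and optimize over $\lambda$. ∎

**Lemma B.2 (Lipschitz processes on a subspace).** *Let $W\subseteq\mathbb R^N$ be a subspace whose orthogonal projector $H$ has diagonal entries at most $\sigma^2$. Let $g_a$ be independent random $1$-Lipschitz functions with $g_a(0)=0$. With probability at least $1-2Ne^{-z^2/32}$,*
$$\Big|\sum_a\big(g_a(v_a)-\mathbb Eg_a(v_a)\big)\Big|\le z\sigma\|v\|_1\qquad\text{for all }v\in W.$$

*Proof.* The functions $g_a$ need not be homogeneous, so all scales must be treated together. For $x>0$, put
$$Z_x=\frac1x\sup_{v\in W,\ \|v\|_1\le x}\Big|\sum_a\big(g_a(v_a)-\mathbb Eg_a(v_a)\big)\Big|.$$
For $v\in W$, we have $|\langle\epsilon,v\rangle|\le\|H\epsilon\|_\infty\|v\|_1$, and every row of $H$ has $\ell_2$ norm at most $\sigma$. Symmetrization and contraction give
$$\mathbb Ee^{\lambda Z_x}\le\mathbb Ee^{4\lambda\|H\epsilon\|_\infty}\le2Ne^{8\lambda^2\sigma^2}.$$
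Hence, for each fixed $x$,
$$\mathbb P(Z_x>z\sigma)\le2Ne^{-z^2/32}.\tag{B.1}$$

This establishes the displayed inequality on any one prescribed sphere $\|v\|_1=x$. **We prove and use the lemma only in this fixed-sphere form**, and (A.8) is to be read accordingly. We now check that this form suffices in Appendix A.2.

For $\tau\in\mathcal T\cap(\gamma,1-\gamma)$ and $c=q(\tau)$, apply (B.1) at the three deterministic radii
$$|v|_1=2g(\tau),\qquad|v|_1=q(\tau+\gamma)-c,\qquad|v|_1=c-q(\tau-\gamma).$$
There are at most $3/\gamma\le0.3\sqrt n\le n$ such events. So the failure probability $2n^2e^{-z^2/32}$ in Step 1 is unchanged. On these events, (A.8) holds on the three spheres. Its left side is also at most $2rg(\tau)$ on the whole ball $|v|_1\le2g(\tau)$.

On the first sphere,
$$\mathcal L_\tau(c+v)-\mathcal L_\tau(c)\ge\gamma g(\tau)-2rg(\tau)>0.$$
By convexity, every minimizer lies inside that sphere. This is the first part of (A.9). The bound on the ball, together with nonnegativity of the integrals in (A.8), gives the second part. The other two spheres contain the constant vectors used for (A.10). These are all the uses of (A.8). ∎
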